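# A Short Proof of the Curvature Bound for DP-SGD with Correlated Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Private training can be made more accurate by correlating its noise across iterations. Gu et al. (2025) bound the convergence of such training on non-convex losses through the eigenvalues of a Hessian upper bound. We give a proof that consists of one estimate and one completed square, integrated along a line segment. It needs no descent lemma, uses only one of the two original smoothness properties, and lowers the noise constant from 10 to 4. The printed theorem is false because of two computational slips, as we show by example. We prove the corrected theorem for every mixing matrix and the full range of learning rates, together with the exact formulas for quadratic loss.

## 1 Introduction

DP-SGD (Abadi et al., 2016) protects training data by perturbing each gradient with independent Gaussian noise. Matrix factorization methods (DP-MF) instead pass the noise through the inverse of a mixing matrix $C$, so that perturbations at different steps partly cancel. Choosing $C$ well requires knowing how it affects training.

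Gu et al. (2025) answer this question in terms of model curvature. Their Theorem 4.1 treats quadratic loss exactly. Their main convergence result, Theorem 4.2, bounds the average squared gradient norm for a non-convex loss. Its proof applies a descent inequality at a *virtual* iterate. This brings in the gradient at that iterate, which appears neither in the algorithm nor in the conclusion, and most of the remaining estimates serve to remove it.

Our observation is that this gradient never has to be singled out. Along the whole segment between two virtual iterates, the gradient can be compared directly with the one the algorithm computed. The contributions are as follows.

1. **A shorter proof with a better constant.** One use of smoothness and one discarded square give the non-convex bound, with 4 in place of 10 (Theorem 4.2; the proof is Appendix A.2).
2. **One calculation for all trace formulas.** A single variance computation gives both quadratic identities and the non-convex noise term.
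3. **A corrected statement.** The printed bound has an incorrect weight matrix and lacks a factor of the learning rate. Both corrections are necessary, and our bound implies the one that the original argument establishes (Section 4.2).

## 2 Related Work

**Correlated Noise.** Kairouz et al. (2021) trained with tree-correlated noise. Denisov et al. (2022) moved to general matrix factorizations, and Choquette-Choo et al. (2023) to banded ones. We study only convergence and leave the privacy analysis untouched.

**Virtual Iterates.** Following a less noisy companion of the true trajectory is known as perturbed iterate analysis (Mania et al., 2017). Koloskova et al. (2023) adapted it to correlated noise by periodically restarting the companion. Belay et al. (2026) give a non-convex bound that allows clipping. Both use a scalar smoothness constant, so their bounds do not reflect the Hessian spectrum.

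The closest work is Gu et al. (2025), and **our virtual sequence is theirs**. Integrating along a segment is also classical, being the usual proof of the descent lemma (Nesterov, 2004). What we add is the one-step estimate, which anchors the integral at the true iterate rather than at the start of the segment.

**Quadratic Losses.** Choquette-Choo et al. (2024) analyze correlated noise for linear regression through the spectrum. Gupta and Viswanadha (2026) rederive the final-loss formula of Gu et al. one eigenvector at a time, and also consider momentum and losses summed over time. Our Lemma A.1 is the same standard computation, and we claim no novelty for it.

## 3 Motivation

Fix a loss $\mathcal L:\mathbb R^p\to\mathbb R$, initial weights $w_0$, and a learning rate $\eta>0$. Training with noise vectors $\tilde z_0,\dots,\tilde z_{T-1}$ produces

$$
\tilde w_0=w_0,\qquad \tilde w_{t+1}=\tilde w_t-\eta\,(\nabla\mathcal L(\tilde w_t)+\tilde z_t). \tag{1}
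$$

Let $H$ be a symmetric positive semi-definite matrix. It will be the Hessian when $\mathcal L$ is quadratic, and the Hessian upper bound otherwise. Feed the *same* noise to gradient descent on $\frac12 w^\top Hw$, started at zero:

$$
e_0=0,\qquad e_{t+1}=e_t-\eta\,(He_t+\tilde z_t). \tag{2}
$$

We call this the *reference run*. It is linear in the noise, so its second moments are explicit. The noise cancels in the difference $v_t=\tilde w_t-e_t$ of the two runs:

$$
v_0=w_0,\qquad v_{t+1}=v_t-\eta\,(g_t-h_t),\qquad\text{where } g_t=\nabla\mathcal L(\tilde w_t),\quad h_t=He_t. \tag{3}
$$

When the true gradient $g_t$ is much larger than the reference gradient $h_t$, this is nearly a gradient step, and $\mathcal L(v_t)$ should fall. The loss can only fall by a bounded amount in total. We therefore expect $\sum_t\|h_t\|^2$ to control $\sum_t\|g_t\|^2$, up to that amount.

## 4 A Comparison Bound for Correlated Noise

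Section 4.1 states the quadratic and non-convex results, and Section 4.2 relates them to the printed statements. Proofs are in Appendix A. Norms are Euclidean, indices start at 0, and $0^0=1$.

### 4.1 Convergence Analysis

By *DP-MF noise* we mean that $\tilde z_t$ is row $t$ of $C^{-1}Z$, where $C\in\mathbb R^{T\times T}$ is invertible and $Z\in\mathbb R^{T\times p}$ has independent $\mathcal N(0,\sigma^2)$ entries. In private training $C$ is lower triangular with unit columns, but we do not need this. Write $X=C^\top C$.

Let $\mu_0,\dots,\mu_{p-1}$ be the eigenvalues of $H$, and let $M=\mathrm{Diag}(\mu_0,\dots,\mu_{p-1})$. Define $V_0,\dots,V_T\in\mathbb R^{p\times T}$ and $W\in\mathbb R^{T\times T}$ by

$$
V_t[i,j]=\begin{cases}(1-\eta\mu_i)^{t-j-1}, & j<t,\\ 0, & j\ge t,\end{cases}
\qquad\qquad
W=\frac1T\sum_{t=1}^{T}V_t^\top M^2V_t .
$$

The matrix called $V$ by Gu et al. is $V_T$.

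**Theorem 4.1 (Quadratic Loss).** *Let $\mathcal L(w)=\frac12(w-d)^\top H(w-d)$, and let $w_0,\dots,w_T$ be the noise-free iterates. With DP-MF noise,*

$$
\mathbb E\,\mathcal L(\tilde w_T)-\mathcal L(w_T)=\frac{\eta^2\sigma^2}{2}\operatorname{Tr}\!\left(X^{-1}V_T^\top MV_T\right), \tag{4}
$$

$$
\frac1T\sum_{t=1}^{T}\mathbb E\|\nabla\mathcal L(\tilde w_t)\|^2=\frac1T\sum_{t=1}^{T}\|\nabla\mathcal L(w_t)\|^2+\eta^2\sigma^2\operatorname{Tr}(WX^{-1}). \tag{5}
$$

For non-convex losses, Gu et al. explicitly take two properties of the upper bound as assumptions. For all $x,y$:

- **Property 1:** $\|\nabla\mathcal L(x)-\nabla\mathcal L(y)\|\le\|H(x-y)\|$.
- **Property 2:** $\mathcal L(y)\le\mathcal L(x)+\langle\nabla\mathcal L(x),y-x\rangle+\frac12(y-x)^\top H(y-x)$.

We use only the first. Our convention $H\succeq0$ does not restrict their setting, since Property 2 forces it whenever $\mathcal L$ is bounded below.

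**Theorem 4.2 (Non-convex Loss).** *Let $\mathcal L\ge\mathcal L^*$ be differentiable and satisfy Property 1, and let $\eta\,\lambda_{\max}(H)\le1$. For every sequence of noise vectors,*

$$
\sum_{t=0}^{T-1}\|\nabla\mathcal L(\tilde w_t)\|^2\le\frac{4(\mathcal L(w_0)-\mathcal L^*)}{\eta}+4\sum_{t=0}^{T-1}\|He_t\|^2. \tag{6}
$$

*In particular, with DP-MF noise,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(\tilde w_t)\|^2\le\frac{4(\mathcal L(w_0)-\mathcal L^*)}{\eta T}+4\eta^2\sigma^2\operatorname{Tr}(WX^{-1}). \tag{7}
$$

The noise term of (6) is optimal up to the factor 4, for every $H$, $\eta$, $T$ and noise sequence. Indeed, if $\mathcal L(w)=\frac12w^\top Hw$ and $w_0=0$, then the initial gap is zero and the left side equals $\sum_{t<T}\|He_t\|^2$.

### 4.2 Comparison with the Printed Statements

Gu et al. print the left sides of (5) and (7) without an expectation. Their proofs take one, and we read the statements accordingly. Their non-convex bound has the same first term as (7), and the noise term

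$$
10\,\eta\,\sigma^2\operatorname{Tr}(W_{\rm pr}X^{-1}),\qquad W_{\rm pr}[j,l]=\frac{T-\max(j,l)}{T}\,(V_T^\top M^2V_T)[j,l].
$$

Their version of (5) also uses $W_{\rm pr}$. Two slips account for these expressions.

**The Weight Matrix.** Their quadratic proof reaches the sum that defines $W$, and its last line rewrites that sum as $W_{\rm pr}$. The non-convex proof does the same. However, comparing entries gives

$$
W_{\rm pr}=\frac1T\sum_{t=1}^{T}V_t^\top M^2(I-\eta M)^{2(T-t)}V_t, \tag{8}
$$

so $W_{\rm pr}$ discounts every iteration except the last.

**The Learning Rate.** When $e_t=-\eta\sum_{k<t}(I-\eta H)^k\tilde z_{t-k-1}$ is substituted into $\|He_t\|^2$, their proof extracts $\eta$ instead of $\eta^2$.

With these two lines repaired, their argument proves exactly (7) with 10 in place of the second 4. Theorem 4.2 implies that statement. Neither repair can be avoided.

**Example 4.3.** For $\lambda>0$, take

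$$
\mathcal L(x,y)=\lambda\left(\tfrac12x^2+1-\cos y\right),\quad H=\lambda I_2,\quad \eta=1/\lambda,\quad w_0=0,\quad C=I_T,\quad \sigma=1.
$$

This loss is non-convex and is minimized at $w_0$. It satisfies $\nabla^2\mathcal L\preceq H$ and both properties. For $t\ge1$, the first coordinates of $\nabla\mathcal L(\tilde w_t)$ and $-\tilde z_{t-1}$ agree, so the left side of (7) is at least $(T-1)/T$. Also, $\operatorname{Tr}W=2\lambda^2$ and $\operatorname{Tr}W_{\rm pr}=2\lambda^2/T$.

- For $\lambda=\eta=1$, the printed bound is $20/T$. It fails for all $T\ge22$, and no constant in place of 10 works for all $T$.
- If $W_{\rm pr}$ is replaced by $W$ but the factor $10\eta$ is kept, the bound is $20\lambda$. It fails for $\lambda<1/40$ and $T\ge2$.

The printed bound does hold in a restricted range. Equation (8) gives $W_{\rm pr}\succeq(1-\eta\lambda_{\max}(H))^{2T-2}\,W$, so (7) implies it whenever $\eta\le\frac52(1-\eta\lambda_{\max}(H))^{2T-2}$.

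Finally, although Gu et al. assume Property 1, they also describe it as a consequence of $\nabla^2\mathcal L\preceq H$. That one-sided condition does not limit negative curvature, and by itself it supports neither version of the theorem.

**Proposition 4.4 (Property 1 Cannot Be Dropped).** *Let $p=1$ and $H=1$. For every $K>0$, there are a smooth loss with $\mathcal L''\le1$ and minimum $\mathcal L^*$, parameters $w_0,T,\sigma$ and $\eta\le1$, and a lower triangular $C$ with unit columns, such that*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathcal L'(\tilde w_t)^2>K\left(\frac{\mathcal L(w_0)-\mathcal L^*}{\eta T}+\eta\sigma^2\operatorname{Tr}(WX^{-1})\right).
$$

This covers both versions because $\eta^2\le\eta$ and $W_{\rm pr}\preceq W$.

## 5 Discussion and Limitations

The curvature bound reduces to a deterministic comparison between two runs that share their noise. The NoiseCurve method of Gu et al. optimizes (4), which is correct as they state it, so the corrections do not affect their algorithm or experiments. Two limitations remain.

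1. Like the original analysis, ours assumes exact, unclipped gradients and a constant learning rate.
2. The best noise constant in (6) lies between 1 and 4, and we have not determined it.

## Appendix A Proofs

### A.1 Quadratic Loss

**Lemma A.1.** *With DP-MF noise, $\mathbb E\,e_t=0$ and, for $k=1,2$,*

$$
\mathbb E\,[e_t^\top H^ke_t]=\eta^2\sigma^2\operatorname{Tr}\!\left(X^{-1}V_t^\top M^kV_t\right).
$$

*Proof.* Let $u_i$ be orthonormal eigenvectors of $H$ with eigenvalues $\mu_i$. Unrolling (2) along $u_i$ gives $\langle u_i,e_t\rangle=-\eta\,(V_tC^{-1}Zu_i)[i]$. Since $Zu_i\sim\mathcal N(0,\sigma^2I_T)$ and $C^{-1}C^{-\top}=X^{-1}$, this has mean zero and variance $\eta^2\sigma^2(V_tX^{-1}V_t^\top)[i,i]$. Multiply by $\mu_i^k$ and sum over $i$. ∎

*Proof of Theorem 4.1.* Here $g_t-h_t=H(v_t-d)$, so (3) is noise-free gradient descent and $\tilde w_t=w_t+e_t$. Since $w_t$ is deterministic and $e_t$ has mean zero,

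$$
\mathbb E\,\mathcal L(\tilde w_T)=\mathcal L(w_T)+\tfrac12\mathbb E[e_T^\top He_T],
\qquad
\mathbb E\|\nabla\mathcal L(\tilde w_t)\|^2=\|\nabla\mathcal L(w_t)\|^2+\mathbb E[e_t^\top H^2e_t].
$$

Apply Lemma A.1, and average the second identity over $t=1,\dots,T$. ∎

### A.2 Non-convex Loss

*Proof of Theorem 4.2.* Fix $t$ and write $g=\nabla\mathcal L(\tilde w_t)$ and $h=He_t$. By (3), the segment $v(s)=v_t-s\eta(g-h)$, $0\le s\le1$, runs from $v_t$ to $v_{t+1}$. Put $r=g-\nabla\mathcal L(v(s))$. Since $\tilde w_t-v(s)=e_t+s\eta(g-h)$, Property 1 gives

$$
\|r\|^2\le\|(I-s\eta H)\,h+s\eta H\,g\|^2\le\|h\|^2+s\|g\|^2 .
$$

The second inequality is convexity of the square. In an eigenbasis of $H$, coordinate $i$ of the middle vector is $(1-\theta)h[i]+\theta g[i]$ with $\theta=s\eta\mu_i\in[0,s]$, so its square is at most $h[i]^2+s\,g[i]^2$.

By the chain rule,

$$
\begin{aligned}
-\frac2\eta\,\frac{d}{ds}\mathcal L(v(s))
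&=2\langle g-r,\;g-h\rangle\\
&=\|g\|^2-\|h\|^2-\|r\|^2+\|g-h-r\|^2\\
&\ge(1-s)\|g\|^2-2\|h\|^2 .
\end{aligned}
$$

Integrating over $s\in[0,1]$ and doubling yields

$$
\|g_t\|^2\le\frac4\eta\big(\mathcal L(v_t)-\mathcal L(v_{t+1})\big)+4\|h_t\|^2 .
$$

Summing over $t<T$ proves (6), because $v_0=w_0$ and $\mathcal L(v_T)\ge\mathcal L^*$. For (7), divide by $T$ and take expectations. Since $e_0=0$, Lemma A.1 gives

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|He_t\|^2\le\frac1T\sum_{t=1}^{T}\mathbb E\|He_t\|^2=\eta^2\sigma^2\operatorname{Tr}(WX^{-1}). \qquad ∎
$$

### A.3 The Role of Property 1

This subsection is not used in the proofs above.

*Proof of Proposition 4.4.* Fix $0<\eta\le\frac12$. Choose a smooth even $\mathcal L$ whose derivative decreases from $0$ to $-1$ on $[0,\eta]$, equals $-1$ on $[\eta,1]$, and then increases to $+\infty$ with slope at most 1. Then $\mathcal L''\le1$ and $\mathcal L$ has a minimum. Let $w_0=\eta$ and $a=(1,-1,1,\dots)^\top\in\mathbb R^T$.

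First take the noise sequence $\xi a$, with $\xi\sim\mathcal N(0,1)$. If $\xi\in[3,4]$, the iterates alternate between $\eta$ and $\eta(2-\xi)\in[-1,-\eta]$, so $|\mathcal L'(\tilde w_t)|=1$ for all $t$. The left side of the claim is therefore at least $c=\Pr[3\le\xi\le4]>0$. Each $V_ta$ is an alternating sum of $1,\,1-\eta,\,\dots,\,(1-\eta)^{t-1}$. Hence $|V_ta|\le1$ and $a^\top Wa\le1$.

To obtain DP-MF noise, add $\sqrt\varepsilon$ times an independent standard Gaussian vector. The covariance becomes $\Sigma=aa^\top+\varepsilon I$. Its inverse $\varepsilon^{-1}\big(I-aa^\top/(T+\varepsilon)\big)$ has all diagonal entries equal, say to $\sigma^{-2}$. Thus $X=\sigma^2\Sigma^{-1}$ is positive definite with unit diagonal. Cholesky factorization in reversed index order gives $X=C^\top C$, with $C$ lower triangular and having unit columns. The noise then has the law of $C^{-1}Z$.

The iterates depend continuously on the noise. By Fatou's lemma, the left side is at least $c/2$ for all small $\varepsilon$. For small $\varepsilon$ we also have $\sigma^2\operatorname{Tr}(WX^{-1})=a^\top Wa+\varepsilon\operatorname{Tr}W\le2$, so the right side is at most

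$$
K\left(\frac{\mathcal L(w_0)-\mathcal L^*}{\eta T}+2\eta\right).
$$

Choose $\eta$ small and then $T$ large to make this less than $c/2$, and choose $\varepsilon$ last. ∎
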